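# Lower bounds on the privacy loss of Gibbs sampling for a quadratic exponential mechanism

Claude

*Autonomous unpublished manuscript*

**Abstract.** ExpM-Quad, the private fine-tuning method of Tran et al., draws model parameters from a Gaussian distribution restricted to a ball. An exact draw is $\varepsilon$-differentially private, but the method is run with a Gibbs sampler. We show that the guarantee cannot be extended to all finite runs, even when only the last iterate is released. Our examples are worst-case least-squares datasets with zero or very weak regularization. Their size is polynomial in the dimension $p$, the number of sweeps $T$, and $1/\varepsilon$. For random, reshuffled and alternating scans started at the pretrained parameters in dimension six, the pure privacy loss is $\Theta(\varepsilon T)$ and the advantage of a membership test is $\Theta(\min\{1,\varepsilon\sqrt T\})$. These are the orders obtained by publishing the whole trajectory. For the systematic scan from the same start, the pure privacy loss is $\Theta(\varepsilon T)$ in dimension three, and a linear test detects a record with high probability once $\min\{p,\sqrt T\}$ exceeds $1/\varepsilon$ by a logarithmic factor. This dependence on $p$ is optimal, up to logarithms, among regularized runs that rarely meet the boundary of the ball.

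## 1. Introduction

A model that is fine-tuned on sensitive records can reveal which records were used. Differential privacy (DP) [2] limits this risk, and the exponential mechanism [3] achieves it with one draw from a distribution that favors accurate models. The guarantee concerns that distribution, so it depends on how faithfully the draw is made.

Tran et al. [1] make the distribution simple by replacing the loss with a quadratic approximation on a ball around the pretrained parameters. Their mechanism, ExpM-Quad, is therefore a truncated Gaussian. Their algorithm offers rejection sampling or Gibbs sampling, and all their experiments use the latter. The scan order, starting point and length of the run are left open. Since the target is log-concave and already private, one might hope that stopping the chain early costs only accuracy.

Earlier work offers three ways to analyze such a chain. The first waits until it has mixed and charges the remaining error to an additive parameter $\delta$ [4], [5], [6]. The second treats each Gibbs update as an exponential mechanism and composes, at a cost that grows with the length of the run [7]. The third uses the fact that intermediate iterates are hidden [8]. For noisy gradient and Langevin methods, this gives bounds that stop growing with time, under strong convexity [9], under convexity on a bounded domain [10], and in some nonconvex settings [6]. In the other direction, Annamalai [11] shows that hiding iterates does not help DP-SGD on a specially designed nonconvex loss, which stores a running test statistic in the iterate. We borrow the idea of storing a statistic. We know of no earlier example of this behavior for a sampler with a private log-concave stationary distribution.

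Here we show that it occurs for ExpM-Quad on linear regression, where the quadratic approximation is exact. All lower bounds below use worst-case datasets, polynomially many records, and zero or very weak regularization.

- For random, reshuffled and alternating scans started at the pretrained parameters, composition is tight up to constants in dimension six. Thresholding one output coordinate detects a record with error $Ce^{-c\varepsilon^2T}$. Up to logarithms in the exponent, a record can also be detected from any start at which two specified coordinates are at most a quarter of the radius.
- For the systematic scan started at the pretrained parameters, the pure privacy loss is at least $\varepsilon T/72$ in dimension three. In dimension $p$, a linear test has signal-to-noise ratio at least of order $\min\{1,\varepsilon\sqrt T,\varepsilon p\}$, up to a logarithm. It succeeds with high probability once $\varepsilon\min\{\sqrt T,p\}$ exceeds a logarithmic factor.
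- For regularized systematic runs that rarely meet the boundary, we prove an upper bound with the same dependence on $p$.

These results do not affect the privacy of an exact draw, and we do not claim that the experiments in [1] leak. They cover the choice $\lambda=0$ made in the first of those experiments. They do not cover the heavy regularization $\lambda>\overline{\boldsymbol H}$ prescribed in Algorithm 1 of [1].

Section 2 sets up the sampler and the composition bound. Section 3 treats the three non-systematic scans, and Section 4 the systematic scan. Section 5 gives the upper bound, and Section 6 lists open questions.

## 2. The exponential mechanism and its Gibbs sampler

Consider the model $f(x,\theta)=x^\top\theta$ with squared loss, pretrained parameters $\theta^*=0$ and radius $R=1$. A dataset $D$ has $N$ records $(x,y)\in\mathbb R^p\times\mathbb R$ with $|x|,|y|\le1$. Adjacent datasets differ by replacing one record. The sensitivity bound of [1] is then $6/N$. For $0<\varepsilon\le1$ and regularization $\lambda\ge0$, ExpM-Quad has density proportional to $e^{-V_D}$ on the unit ball, where

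$$
V_D(\theta)=\eta\sum_{i=1}^N(x_i^\top\theta-y_i)^2+\frac\Lambda2|\theta|^2,\qquad \eta=\frac{\varepsilon}{12},\quad \Lambda=\eta N\lambda .
$$

We write $Q$ for the Hessian of $V_D$. Our examples also apply to the projected variant in [1] when the projection is fixed before the data, with $p$ the projected dimension. Throughout, $c$, $C$ and the constants in $O(\cdot)$ are positive and universal.

**Definition 1.** An *update* redraws one coordinate from its conditional distribution. A *sweep* consists of $p$ updates, ordered by one of four scans:

- *systematic*: always $1,\dots,p$;
- *alternating*: $1,\dots,p$ and $p,\dots,1$ in turn;
- *reshuffled*: a fresh uniform permutation in each sweep;
- *random*: independent uniform coordinates.

The start is independent of the scan, and only the state after $T$ sweeps is released. We denote by $\varepsilon_T$ the least $\varepsilon'$ for which this output is $\varepsilon'$-DP. The *advantage* $\mathrm{Adv}_T$ is the supremum of the total variation distance between outputs on adjacent datasets.

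An exact draw has advantage at most $\varepsilon$. A test between adjacent datasets with both error probabilities at most $\alpha$ rules out $(\varepsilon',\delta)$-DP whenever $e^{\varepsilon'}\alpha+\delta<1-\alpha$.

When $Q_{jj}>0$, an update draws from some $\mathcal N(m,1/Q_{jj})$ restricted to a symmetric interval, which we call the *chord*. We call $m$ the *target*, and the nearest point $\hat m$ of the chord the *mode*. The *untruncated sampler* omits the restriction. By redrawing only when necessary, the two samplers can be coupled to agree until the untruncated one leaves the ball.

**Lemma 1.** (a) Any term $(\ell^\top\theta-b)^2$ can be included in $V_D$ using $\lceil\max\{|\ell|^2,b^2\}/\eta\rceil$ records.

(b) The mode satisfies $|\hat m|\le|m|$ and lies between the old value and $m$. The distance of the new value from $\hat m$ is stochastically dominated by $|\mathcal N(0,1/Q_{jj})|$.

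*Proof.* For (a), take $k$ copies of $(\ell,b)/\sqrt{k\eta}$, where $k$ is the stated number. For (b), the chord contains both $0$ and the old value. The density of the distance at $t\ge0$ is $e^{-Q_{jj}t^2/2}$ times a nonincreasing function. ∎

Unused records are always set to $(0,0)$.

### 2.1 Composition bound

The following estimate follows the approach of [7].

**Proposition 1.** For each of the four scans and any data-independent start,

$$
\varepsilon_T\le\tfrac43\,p\,\varepsilon T,\qquad \mathrm{Adv}_T\le\frac\varepsilon3\sqrt{\frac{T}{\max\{1,\Lambda\}}}.
$$

Both bounds hold even if the whole trajectory is released.

*Proof.* Let $(x,y)$ be replaced by $(x',y')$, and put $b_j=4\eta(|x_j|+|x_j'|)$. On the ball,

$$
|\partial_j(V_{D'}-V_D)|\le b_j,\qquad |Q'_{jj}-Q_{jj}|\le b_j/2,\qquad |b|\le2\varepsilon/3. \tag{1}
$$

The log-likelihood ratio of one update is at most the oscillation $2b_j$ of $V_{D'}-V_D$ on the chord. Summing gives the first bound.

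The Kullback–Leibler (KL) divergence of one update is $\int_0^1(1-t)\operatorname{Var}_t(V_{D'}-V_D)\,dt$, where $\operatorname{Var}_t$ refers to the conditional law for $(1-t)V_D+tV_{D'}$. That law has variance at most $\min\{1,1/\Lambda\}$, so the divergence is at most $b_j^2/(2\max\{1,\Lambda\})$. Each coordinate is updated $T$ times in expectation. The chain rule and Pinsker's inequality give the second bound. ∎

## 3. A lower bound for alternating, reshuffled and random scans

We use six *active* coordinates,

$$(\theta_1,\dots,\theta_6)=(\sigma Z,\ \sigma Y,\ v,\ w,\ u,\ s),$$

with $\sigma$ very small. The pair $(u,v)$ zigzags slowly down a narrow valley. The coordinate $w$ magnifies the zigzag, so its target keeps switching between $0$ and $1/2$. Whether $w$ has room to reach $1/2$ inside the ball depends on $s$, and the private record slightly changes the law of $s$. Finally, $(Y,Z)$ keeps a running average of $w$.

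Divide the updates of active coordinates into consecutive *blocks* of twelve. Call a block *good* if its order is

$$Z,\,Y,\,v,\,w,\,u,\,s,\,s,\,u,\,w,\,v,\,Y,\,Z .$$

For each of the three scans, the orders of the blocks are independent and identically distributed, and a block is good with probability at least $\pi_0=6^{-12}$.

We first analyze an *ideal chain* with parameters $r\in[0.9,1]$, $\kappa,\Lambda\in[0,1]$ and $h\in(0,1/2]$. Its state $(a,\hat s,\hat w,\hat Y,\hat Z)$ starts at $(1/2,0,0,0,0)$ and evolves as follows.

| Coordinate scanned | Ideal update |
|---|---|
| $u$ | $a\leftarrow1$ |
| $v$ | $a\leftarrow0$ |
| $w$ | $\hat w\leftarrow\min\{a/2,\sqrt{r^2-\hat s^2}\}$ |
| $s$ | draw $\hat s$ with density $\propto e^{-(\kappa+\Lambda/2)\hat s^2}$ on $\hat s^2\le r^2-\hat w^2$ |
| $Y$ | $\hat Y\leftarrow(1-h)\hat Z+h\hat w$ |
| $Z$ | $\hat Z\leftarrow\hat Y$ |

We always have $\hat w,\hat Y,\hat Z\in[0,1/2]$ and $|\hat Y-\hat Z|\le h/2$. Hence an update moves $\hat Y$ and $\hat Z$ by at most $h$.

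**Lemma 2.** Let $J\ge1/(5h)$ be an integer, let $\hat Z_J$ be the value after $J$ blocks, and put $\mu_\kappa(r)=\mathbb E\hat Z_J$. Then:

(a) $\mu_\kappa(r)-\mu_0(r)\ge c_0\kappa$ for a universal $c_0>0$;

(b) $\mathbb P(|\hat Z_J-\mu_\kappa(r)|>t)\le2\exp(-ct^2/(h^2J))$;

(c) $|\mu_\kappa(r)-\mu_\kappa(r')|\le CJ|r-r'|^{1/2}$.

*Proof.* The sign of $\hat s$ plays no role, so we generate $|\hat s|$ from a uniform variable by inverting its distribution function.

(a) Run the chains for $\kappa$ and for $0$ with the same scan and uniforms. The law of $|\hat s|$ increases stochastically with its interval and decreases with $\kappa$. By induction, the chain for $\kappa$ has smaller $|\hat s|$ and larger $\hat w,\hat Y,\hat Z$. Let $g\ge0$ be the smaller of the gaps in $\hat Y$ and in $\hat Z$. No update reduces $g$ below $(1-h)g$.

In a good block, $\hat w$ is reset to zero before $\hat s$ is drawn. The next value of $\hat w$ therefore has mean $\phi(\kappa)=\mathbb E\min\{1/2,\sqrt{r^2-\hat s^2}\}$, with $\hat s$ drawn on $[-r,r]$. The derivative $\phi'$ is minus the covariance of $\hat s^2$ with a nonconstant nonincreasing function of $\hat s^2$. It is positive, and by compactness at least some $c$. The last two updates of the block add $h$ times the gap in $\hat w$ to the lower bound on $g$. Thus, from block to block,

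$$\mathbb Eg_j\ge(1-h)^{12}\,\mathbb Eg_{j-1}+c\pi_0h\kappa .$$

Summing the geometric series proves (a).

(b) Change the scan and uniforms of one block, keeping the others. The values of $(a,|\hat s|,\hat w)$ agree again after the next good block. Until then, the maximum-norm distance between the two pairs $(\hat Y,\hat Z)$ grows by at most $24h$ per block. Afterwards it does not grow. The increments of the Doob martingale of $\hat Z_J$ are therefore $O(h)$, and Azuma's inequality applies.

(c) Couple the draws of $\hat s$ maximally. While they agree, the values of $\hat w,\hat Y,\hat Z$ differ by $O(|r-r'|^{1/2})$. The intervals for $\hat s$ have half-length at least $1/2$, so the next draw disagrees with probability $O(|r-r'|^{1/2})$. ∎

**Proposition 2.** Let $p\ge6$, $\Lambda\le1$ and $N\varepsilon\ge C(pT)^{43}$. Use the alternating, reshuffled or random scan, with one of the following starts:

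(i) the point $\theta^*$, in which case put $L=1$;

(ii) any point of the ball with $|\theta_3|,|\theta_5|\le1/4$, possibly random and data-dependent, in which case put $L=\log(pT)$.

There are adjacent datasets and a test on the output whose two error probabilities are at most

$$C\exp(-c\,\varepsilon^2T/L^2).$$

In case (i) the test is a threshold on $\theta_1$. Moreover, if $T\ge CL^2$, then

$$\varepsilon_T\ge c\,\varepsilon T/L^2,\qquad \mathrm{Adv}_T\ge c\min\{1,\varepsilon\sqrt T/L\}.$$

*Proof.* Put $n=pT$, $\zeta=n^{-2}$, $\sigma=\zeta^7$ and $d=\zeta^8$. Let $h=1/T$ in case (i), and $h=C_0L/T$ in case (ii), with $C_0$ large. For an integer $k\ge0$ with $\kappa=k\eta\le1$, choose $D_k$ so that

$$
\begin{aligned}
2V_{D_k}={}&\zeta^{-21}\Big[(u-v)^2+(1-d(u+v))^2+\sum_{j>6}\theta_j^2\Big]
+\zeta^{-4}\Big(w-\frac14-\frac{u-v}{4d}\Big)^2\\
&+\zeta^{-3}\big[(1-h)(Y-Z)^2+h(Y-w)^2\big]+2\kappa s^2+\Lambda|\theta|^2 .
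\end{aligned}
$$

By Lemma 1, this takes $O(p\zeta^{-21}/\eta)$ records. The term $2\kappa s^2$ comes from $k$ records whose feature is the sixth basis vector and whose label is $0$. Thus $D_k$ and $D_{k+1}$ are adjacent.

We will show that $D_0$ and $D_k$ can be distinguished with both errors at most

$$C\exp(-c\kappa^2T/L^2). \tag{2}$$

We may assume that $\kappa^2T/L^2$ exceeds a large constant, since (2) is otherwise trivial. Then $h$ and $n\zeta$ are small compared with $\kappa$. Steps 1–3 apply to either dataset.

*Step 1: the targets.* Minimizing the potential in each coordinate gives

$$
\begin{gathered}
m_u=v+d+O(\zeta d),\qquad m_v=u+d+O(\zeta d),\\
m_Y=(1-h)Z+hw+O(\zeta),\qquad m_Z=Y+O(\zeta).
\end{gathered}
$$

Inactive coordinates have target $0$. Whenever $Y$ and $(u-v)/d$ are $O(1)$, we also have

$$m_w=\tfrac14+\tfrac{u-v}{4d}+O(\zeta).$$

Assign tolerance $\zeta$ to $w,Y,Z$, and tolerance $\zeta d$ to $u,v$ and the inactive coordinates. By Lemma 1, an update misses its mode by more than its tolerance with probability at most $2e^{-1/(4\zeta)}$. We modify the sampler to return the mode in that event. This changes the output law by at most $e^{-T}$ in total variation, and the law of each update by at most $\zeta$. All statements below concern the first $n$ active updates of the modified sampler.

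*Step 2: settling.* Let $t_0$ be the end of block $J_0$, where $J_0=0$ in case (i) and $J_0=\lfloor T/4\rfloor$ in case (ii). Let $u_0$ be the value of $u$ at $t_0$. We claim that, except with probability $Ce^{-cT}$, from $t_0$ onward

$$
|Y|,|Z|\le2,\qquad |u-v|\le1.1d,\qquad |u-u_0|,|v-u_0|\le\sigma,\qquad |\theta_j|\le\zeta d\ \ (j>6). \tag{3}
$$

In case (ii), outside an event of that probability, every inactive coordinate has been updated by $t_0$ and at least $\pi_0T/8$ good blocks have occurred.

Since $|\hat m|\le|m|$, the quantity $(\max\{|Y|,|Z|\}-1)_+$ grows by $O(\zeta)$ per update. Up to this error, it contracts by $1-h$ in each good block. It starts at zero in case (i) and below $1/\sigma$ in case (ii). For large $C_0$, this proves the first inequality.

Let $d'=d+C\zeta d$. After an update of $u$ we have $|u|\le|v|+d'$. At the next update of $v$, the interval $[u-d',u+d']$ therefore meets the chord. It contains the target, and hence the mode. So a good block establishes $|u-v|\le d+O(\zeta d)$, which in case (i) holds initially. Later modes lie between the old value and the target, so $|u-v|\le d+O(n\zeta d)\le1.1d$ persists. Each later move of $u$ or $v$ is at most $3d$, and (3) follows.

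We also have $|u_0|\le1/4+2nd$, so $r=\sqrt{1-2u_0^2}$ lies in $[0.9,1]$. By (3), the coordinates other than $s$ and $w$ have squared norm $1-r^2+O(\sigma)$. Every update of $w$ after $t_0$ gives $|w|\le0.6$.

*Step 3: coupling with the ideal chain.* Condition on the history up to $t_0$. Start the ideal chain there, with this $r$, the value of $\kappa$ belonging to the dataset, and the same scan. Couple the draws of $s$ and $\hat s$ maximally. We say that the chains are *in step* if, with suitable fixed constants,

$$
\tfrac12+\tfrac{u-v}{2d}=a+O(\zeta),\qquad w=\hat w+O(\zeta),\qquad s=\hat s, \tag{4}
$$

$$
r^2-s^2\ge\zeta,\qquad r^2-s^2-w^2\ge\zeta^6. \tag{5}
$$

Each update preserves these conditions with probability $1-O(\zeta)$, for the following reasons.

- For $u,v,Y,Z$, moving to the target changes $|\theta|^2$ by $O(\sigma)$. By (5), the target lies in the chord. In particular, an update of $u$ or $v$ renews the first relation in (4).
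- For $s$, the bound $|w|\le0.6$ gives a chord of half-length at least $1/2$ and a bounded density. So (5) holds afterwards with probability $1-O(\zeta)$. If $w=\hat w+O(\zeta)$, the two draws also agree with probability $1-O(\zeta)$.
- For $w$, the half-length $\ell$ satisfies $\ell^2=r^2-s^2+O(\sigma)\ge\zeta/2$. The first and third relations in (4) then renew the second. The log-density is $O(\zeta^{-4})$-Lipschitz, so the density is $O(\zeta^{-4}+1/\ell)=O(\zeta^{-4})$. The part of the chord violating (5) has length $O(\zeta^6/\ell)$, and hence probability $O(\zeta)$.

From any state satisfying (3), two consecutive good blocks bring the chains in step with probability $1-O(\zeta)$. Indeed, the first block gives $|w|\le0.6$ and then (5), whose persistence does not use (4). The second resets $a$ and $\hat w$ to zero, gives $w=O(\zeta)$, and then couples $s$.

Let $B$ count the blocks during which the chains are not in step throughout. A departure has conditional probability $O(\zeta)$ per block. Each pair of blocks ends a departure with conditional probability at least $\pi_0^2/2$. Hence, for small $c$,

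$$\mathbb Ee^{cB}\le C(1+O(\zeta))^n=O(1).$$

Put $\Delta=\max\{|Y-\hat Y|,|Z-\hat Z|\}$. Any update increases $\Delta$ by $O(h)$, because the old value and the target both lie within $\Delta+O(h)$ of the new ideal value. A block spent in step increases $\Delta$ by only $O(\zeta)$, and also contracts it by $1-h$ if the block is good. If $G$ good blocks are completed after $t_0$, then at the output

$$\Delta\le\Delta(t_0)(1-h)^{G-B}+O(hB)+O(n\zeta). \tag{6}$$

Here $\Delta(t_0)=0$ in case (i), and $\Delta(t_0)\le2$ in case (ii).

*Step 4: the test.* Fix a small $c_1>0$ and let $J=\lfloor T/2\rfloor-J_0$. The number of active updates in $T$ sweeps is either $6T$ or binomial with mean $6T$. By Chernoff bounds and Step 3, outside an event of probability at most (2):

- that number is within $c_1\kappa/h$ of $12\lfloor T/2\rfloor$;
- $B\le c_1\kappa/h$;
- $G-B\ge\pi_0T/16$.

For large $C_0$, the first term in (6) is then at most $\zeta$. The released $Z$ is thus within $O(c_1\kappa+n\zeta)$ of $\hat Z_J$. By Lemma 2(b), with failure probability at most (2), it is within $c_0\kappa/4$ of $\mu_0(r)$ on $D_0$, and within $c_0\kappa/4$ of $\mu_\kappa(r)$ on $D_k$.

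In case (i), $r=1$, and we threshold $Z$ at the midpoint of these means. In case (ii), we evaluate the midpoint at $\sqrt{1-2u^2}=r+O(\sigma)$, using the released $u$. By Lemma 2(c), this shifts the threshold by $O(n\zeta)$. Lemma 2(a) now proves (2).

Taking $k=1$ gives the first assertion. Taking $k=\lfloor1/\eta\rfloor$ and using group privacy gives $k\varepsilon_T\ge cT/L^2$. Taking $k=\lceil CL/(\eta\sqrt T)\rceil$ makes the outputs on $D_0$ and $D_k$ at least $1/2$ apart in total variation. Some adjacent pair is then at least $1/(2k)$ apart. ∎

For $p=6$ and the start $\theta^*$, Propositions 1 and 2 match up to constants.

For large $p$, no data-independent choice of start avoids the attack. Among $\lfloor p/6\rfloor$ disjoint groups of six consecutive coordinates, one has expected initial squared norm $O(1/p)$. Placing the construction there and applying Markov's inequality gives the error bound of case (ii), plus $O(1/p)$.

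## 4. Lower bounds for the systematic scan

Under the systematic scan, $w$ always sees the same phase of the zigzag, so the preceding construction fails. We give two others.

### 4.1 Pure privacy in three dimensions

**Proposition 3.** Let $p=3$, $\Lambda\le1$ and $N\varepsilon\ge CT^2\log(2T)$. The systematic scan started at $\theta^*$ has $\varepsilon_T\ge\varepsilon T/72$.

*Proof.* Write $\theta=(s,u,v)$. Put $d=1/(20T)$, $\rho=1/400$ and $\beta=C'T^2\log(2T)$, with $C'$ large. Choose adjacent datasets with

$$2V_D=\beta\big[(u-v)^2+(1-d(u+v))^2\big]+\Lambda|\theta|^2,\qquad V_{D'}=V_D+\eta s^2 .$$

Let $\mathbb P$ and $\mathbb P'$ be the laws of their trajectories. The target of $u$ is

$$v+\frac{d-(2d^2+\Lambda/\beta)v}{1+d^2+\Lambda/\beta}\in[v+d/2,\ v+2d],$$

and symmetrically for $v$.

Let $S$ be the event that the output has $u^2+v^2\le\rho^2$. It occurs if every update of $s$ leaves $1-|\theta|^2\le\rho^2/T$. Hence $\mathbb P'(S)\ge(c/T)^T$.

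Let $E$ be the event that the $2T$ updates of $u$ and $v$ miss their modes by at most $\rho$ in total. Lemma 1 and a Chernoff bound give

$$\mathbb P'(E^c)\le4^Te^{-\beta\rho^2/(4T)}\le\mathbb P'(S)/9 .$$

On $E$, the values and targets of $u,v$ are at most $4dT+\rho<1/4$ in magnitude. Apart from the deviations from the modes, $\min\{u,v\}$ never decreases. In a sweep with $s_t^2\le3/4$, both targets lie in their chords, and this minimum gains at least $d/2$. If there were $T/4$ such sweeps, it would end at or above $1/160-\rho>\rho$. Thus $\sum_ts_t^2\ge9T/16$ on $S\cap E$, and

$$\mathbb E'\Big[\sum_ts_t^2\,\Big|\,S\Big]\ge T/2 .$$

Only the updates of $s$ contribute to $d\mathbb P/d\mathbb P'$. Each contributes $e^{\eta s_t^2}\,\mathbb Ee^{-\eta s^2}$, where the expectation is under the conditional law for $D$. That law has second moment at most $1/3$, so the contribution is at least $e^{\eta(s_t^2-1/3)}$. By Jensen's inequality,

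$$\frac{\mathbb P(S)}{\mathbb P'(S)}=\mathbb E'\Big[\frac{d\mathbb P}{d\mathbb P'}\,\Big|\,S\Big]\ge e^{\eta T/6}.\qquad∎$$

### 4.2 Membership inference in high dimensions

The event in Proposition 3 is rare. To obtain a leak with high probability, we make the mean of the sampler rotate at a frequency that depends on one record. The rotation comes from projecting along a closed loop of slowly turning directions. This is the geometric phase of Pancharatnam [12]. Below, $\Phi$ is the standard normal distribution function.

**Proposition 4.** Let $p,T\ge C$, $0<\gamma<1/2$ and $q=\Lambda+C\log(T/\gamma)$. Suppose that $N\varepsilon\ge Cp^2Tq^2/\gamma$. For the systematic scan started at $\theta^*$, there are adjacent datasets and a half-space test whose two error probabilities are at most

$$\Phi\Big(-\frac{c\,\varepsilon\min\{\sqrt T,p\}}{\sqrt q}\Big)+\gamma .$$

On both datasets, the untruncated sampler leaves the ball within $T$ sweeps with probability at most $\gamma$.

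*Proof.* Put $M=\min\{\lfloor\sqrt T\rfloor,\lfloor p/2\rfloor-2\}$, $\alpha=M/(2\pi T)$ and $\omega=e^{2\pi i/M}$. For $0\le j\le M$, define orthonormal bases of $\mathbb C^2$ by

$$e_j=(\sqrt{1-\alpha},\ \sqrt\alpha\,\omega^{-j}),\qquad a_j=(-\sqrt\alpha\,\omega^{j},\ \sqrt{1-\alpha}).$$

The bases for $j=0$ and $j=M$ coincide, and $e_j^*e_{j-1}=1-\alpha+\alpha\omega$. Let $z=(1-\alpha+\alpha\omega)^M$. Then $z=\mathbb Ee^{i\varphi}$ for $\varphi=(2\pi/M)\operatorname{Bin}(M,\alpha)$. Consequently $|z|\le1$ and

$$|z-1-iM/T|\le\tfrac12\mathbb E\varphi^2\le2\pi^2(\alpha^2+\alpha/M)\le4/T. \tag{7}$$

Set $\beta=C'pTq^2/\gamma$, with $C'$ large, and $W_0=\sqrt q/4$. Introduce

$$
s=\sqrt q\,(\theta_1+i\theta_2),\qquad u_j=\sqrt\beta\,(\theta_{2j+3}+i\theta_{2j+4}),\qquad F=(W_0+s)e_0+\sum_{j=0}^Mu_ja_j ,
$$

and define

$$2V^\circ=|s|^2+\kappa(\operatorname{Re}s)^2+|F|^2+\beta\sum_{j>2M+4}\theta_j^2 .$$

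Since $q\ge\Lambda$, Lemma 1 realizes $V^\circ+\frac\Lambda2\sum_{j>2}\theta_j^2$ with $O(p\beta/\eta)$ records. We take $\kappa=0$ for $D$. Replacing one zero record gives any $\kappa\in(0,2\eta/q]$ for $D'$. With $\tau^2=2(1+\kappa)/(2+\kappa)$, we can therefore arrange that on $D'$

$$\tau-1=h:=\min\{\eta/(3q),\,1/(2M)\}.$$

We first study the untruncated sampler for $V^\circ$. The real and imaginary parts of each complex coordinate are conditionally independent, so their two updates amount to one complex update.

*Step 1: the means.* The test uses $W=e_0^*F-s$, an affine function of $\theta$ that does not involve $s$. Identify $\mathbb C$ with $\mathbb R^2$ and put $S=\operatorname{diag}(\tau,1)$. After an update of $s$, the conditional mean of $s+W$ is $\frac12S^2W$.

An update of $u_j$ replaces $F$ by $e_je_j^*F+\xi a_j$, where $\xi$ has independent standard normal parts. Updating $u_0,\dots,u_M$ thus multiplies the mean of $s+W=e_0^*F$ by $z$. Writing $\mathsf Z$ for multiplication by $z$, we obtain

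$$\mathbb EW_T=\big(I+\tfrac12(\mathsf Z-I)S^2\big)^{T}W_0 .$$

Conjugating by $S$ turns the matrix in parentheses into $I+\frac12S(\mathsf Z-I)S$. This differs from the contraction $I+\frac\tau2(\mathsf Z-I)$ by $\frac12(1-\operatorname{Re}z)(\tau I-S^2)$, whose norm is $O(h/T)$ by (7). Hence

$$\mathbb EW_T=\big(1+\tfrac\tau2(z-1)\big)^{T}W_0+O(hW_0).$$

The leading terms for $D$ and $D'$ differ in modulus of their difference by

$$W_0\,\Big|\frac{1+z}2\Big|^{T}\,\Big|\Big(1+h\frac{z-1}{z+1}\Big)^{T}-1\Big| .$$

By (7), the middle factor is at least $(1-2/T)^T\ge c$. Also $\chi=Th|z-1|/|z+1|$ lies in $[hM/3,hM]$, so $\chi\le1/2$. The last factor is at least $\chi-(e^\chi-1-\chi)\ge\chi/2$. Since $M$ is large, the two means are at least $chM\sqrt q$ apart.

*Step 2: the fluctuations.* The pair $(s,F)$ is itself a Markov chain with affine Gaussian updates. Each update resamples along a complex line from the Gaussian with potential

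$$\tfrac12\big(|s|^2+\kappa(\operatorname{Re}s)^2+|F|^2\big).$$

From a deterministic start, the covariance is dominated by the stationary covariance, and hence by $I$. The mean undergoes exact line minimizations of this potential, so $|\mathbb Es|,|\mathbb EF|\le W_0$ at all times.

It follows that $W_T$ is Gaussian with covariance at most $2I$. The perpendicular bisector of the two means gives a test with errors at most $\Phi(-chM\sqrt q)$. If $h=\eta/(3q)$, this is the first term of the claimed bound. If $h=1/(2M)$, it is at most $\gamma/4$.

*Step 3: the ball.* Except with probability $4Te^{-q/32}\le\gamma/4$, both parts of $s$ stay below $\sqrt q/2$ in magnitude. Then $\theta_1^2+\theta_2^2\le1/2$.

In sweep $t$, the increment of $u_j$ for $j\ge1$ is

$$\xi_{t,j}-(a_j^*a_{j-1})\,\xi_{t,j-1}-(a_j^*e_{j-1})\,e_{j-1}^*F .$$

The increment of $u_0$ is $\xi_{t,0}-\xi_{t-1,M}$, with $\xi_{0,M}=0$. We have $|a_j^*e_{j-1}|\le2\pi\sqrt\alpha/M\le T^{-1/2}$ and $\mathbb E|F|^2=O(q)$. Doob's inequality for the noise sums and the triangle inequality for the last term give

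$$\mathbb E\max_{t\le T}|u_j(t)|^2=O(qT).$$

The same bound holds for $\sqrt\beta\,\theta_j$ with $j>2M+4$, whose values are independent standard normals. By Markov's inequality, $\sum_{j>2}\theta_j^2$ stays below $1/2$ except with probability $O(pqT/\beta)\le\gamma/4$.

*Step 4: the remaining regularization.* Restoring $\frac\Lambda2\sum_{j>2}\theta_j^2$ changes an update of $\sqrt\beta\,\theta_j$ from $\mathcal N(m,1)$ to $\mathcal N(m/(1+\varrho),1/(1+\varrho))$, where $\varrho=\Lambda/\beta$. The KL divergence of the first law from the second is at most $\varrho^2(1+m^2)/2$. By Step 3, the divergence between trajectories is $O(pT\cdot\varrho^2qT)$. For large $C'$, their total variation distance is at most $\gamma/4$. Coupling with the truncated sampler completes the proof. ∎

For example, let $\lambda=0$ and suppose that $p$ exceeds $1/\varepsilon$ by a logarithmic factor. Every run length between $\varepsilon^{-2}$ and $N\varepsilon/p^2$, up to logarithmic factors, then admits a test with errors below $1\%$.

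## 5. An upper bound when truncation is inactive

We now show that the factor $p$ in Proposition 4 cannot be improved by more than logarithms without using the boundary. We use the standard Gauss–Seidel form of a Gaussian Gibbs sampler [13].

Suppose that $Q$ is positive definite. Let $Q_0$ be its diagonal and $A$ its lower triangle, including the diagonal. Define

$$B=I-Q^{1/2}A^{-1}Q^{1/2},\qquad G=Q^{1/2}A^{-1}Q_0^{1/2},\qquad \bar A=Q_0^{-1/2}AQ_0^{-1/2},$$

and put $K=\|\bar A\|$. The entries of $\bar A$ are at most one in magnitude and its diagonal entries equal one, so $1\le K\le p$. Using $A+A^\top-Q=Q_0$, we find

$$I-BB^\top=GG^\top,\qquad I-B^\top=G\bar AG^\top. \tag{8}$$

The next lemma is a variant of the Ritt estimate for products of projections; see [14].

**Lemma 3.** For every $v\in\mathbb R^p$ and $k\ge1$, there are vectors $g_0,\dots,g_{k-1}$ with

$$\sum_{i<k}B^iGg_i=B^k(I-B)v,\qquad \sum_{i<k}|g_i|^2\le(2K|v|/k)^2 .$$

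*Proof.* Fix $x\in\mathbb R^p$. Put $x_i=(B^\top)^ix$, $d_i=x_i-x_{i+1}$ and $\mathcal E=\sum_{i<k}|G^\top x_i|^2$. By (8),

$$|d_i|^2\le K|G^\top d_i|\,|G^\top x_i|,\qquad |G^\top d_i|^2=|d_i|^2-|d_{i+1}|^2 .$$

Let $\Sigma=\sum_{i<k}(i+1)|d_i|^2$. Summation by parts gives $\sum_{i<k}(i+1)^2|G^\top d_i|^2\le2\Sigma$. The Cauchy–Schwarz inequality then gives $\Sigma\le K\sqrt{2\Sigma\mathcal E}$. Since $|d_i|$ is nonincreasing, $k^2|d_k|^2/2\le\Sigma\le2K^2\mathcal E$. Therefore, for every $x$,

$$|\langle x,B^k(I-B)v\rangle|=|\langle d_k,v\rangle|\le(2K|v|/k)\sqrt{\mathcal E}.$$

The claim follows by duality. ∎

**Proposition 5.** Let $\Lambda\ge1$, and use the systematic scan started at $\theta^*$. Suppose that, on each of two adjacent datasets, the untruncated sampler leaves the ball within $T$ sweeps with probability at most $\gamma$. Then the total variation distance between the two outputs is at most

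$$C\varepsilon K\sqrt{\log(2T)/\Lambda}+6\gamma ,$$

where $K\le p$ is computed from either dataset.

*Proof.* We pass to the untruncated samplers at a cost of $2\gamma$. Call the run on $D'$ *regular* if all its targets and outcomes lie in their chords. A target outside the chord causes an exit with probability at least $1/2$. The run is therefore regular with probability at least $1-2\gamma$.

First replace $D'$ by $D$ in the last sweep. At an update whose target for $D'$ lies in the chord, (1) gives $Q_{jj}(m-m')^2\le b_j^2/\Lambda$ and $|Q_{jj}/Q'_{jj}-1|\le b_j/(2\Lambda)$. The KL divergence of this update is $O(b_j^2/\Lambda)$. Applying the chain rule until regularity fails shows that the replacement costs $O(\varepsilon/\sqrt\Lambda)+2\gamma$ in total variation.

An earlier update on $D'$ solves $\partial_jV_{D'}=\sqrt{Q'_{jj}}\,\xi_{t,j}$, with $\xi_{t,j}$ standard normal. Equivalently, at the new point,

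$$\partial_jV_D=\sqrt{Q_{jj}}\,\xi_{t,j}+r_{t,j},\qquad r_{t,j}=\Big(\sqrt{Q'_{jj}}-\sqrt{Q_{jj}}\Big)\xi_{t,j}-\partial_j(V_{D'}-V_D).$$

On a regular run, $|\xi_{t,j}|/\sqrt{Q'_{jj}}\le2$, so (1) gives $|r_{t,j}|\le2b_j$. At a further cost of $2\gamma$, we clip each $r_{t,j}$ to this range. We also set $r_T=0$. Each $r_t$ is a function of $\xi_1,\dots,\xi_t$.

Let $X_t=Q^{1/2}(\theta_t-\arg\min V_D)$ and $v_t=Q^{-1/2}r_t$. The resulting process satisfies

$$X_t=BX_{t-1}+G\xi_t+(I-B)v_t,\qquad |v_t|\le\nu:=\frac{4\varepsilon}{3\sqrt\Lambda}.$$

The run on $D$ obeys the same recursion with $v_t=0$. As in [8], [10], [6], we absorb the disturbance into later noise.

Partition the sweeps, backward from $T$, into intervals of lengths $1,2,4,\dots$, shortening the earliest if necessary. Consider an interval of length $k$ that has a predecessor. At its end, the disturbances from that predecessor contribute $B^k(I-B)\bar v$, with $|\bar v|\le2k\nu$. By Lemma 3, the same contribution results from shifting the noises in the interval by vectors $g_t$ with $\sum_t|g_t|^2\le16K^2\nu^2$. We choose the shifts of least norm. They depend only on noises drawn before the interval.

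Since $v_T=0$, every disturbance is absorbed in this way. Thus $X_T$ is the output of the run on $D$ driven by $\xi_t+g_t$. At most $\log_2T$ intervals are shifted. The KL divergence of the shifted noise from standard normal noise is therefore at most $8K^2\nu^2\log_2T$. Pinsker's inequality finishes the proof. ∎

When $\Lambda\ge\log(T/\gamma)$, Propositions 1 and 5 match Proposition 4 on this class of runs, up to a factor $O(\sqrt{\log T})$ and an additive $O(\gamma)$.

Heavy regularization removes the dependence on $p$ for such runs. In our model $\overline{\boldsymbol H}=2$. If $\lambda>2$, the strictly lower part of $\bar A$ has Frobenius norm at most $\operatorname{tr}(Q-\Lambda I)/\Lambda\le1$, so $K\le2$.

## 6. Conclusions

With zero or very weak regularization and enough records, a finite Gibbs run for ExpM-Quad can reveal a record almost with certainty, although its stationary distribution is $\varepsilon$-DP. For three standard scans this happens in dimension six. From the pretrained parameters, hiding the intermediate iterates then saves only a constant factor. For the systematic scan, it happens once the dimension exceeds $1/\varepsilon$ by a logarithmic factor. A worst-case guarantee in this regime must therefore account for the sampler, for instance through exact sampling, a mixing bound that is uniform over datasets, or composition.

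Three questions remain open. First, we do not know whether Proposition 5 holds when the truncation is active. Second, we did not optimize the constants or the exponent $43$ in Proposition 2, and the smallest dataset that permits such an attack is unknown. Third, our datasets are aligned with the sampling coordinates, so a random projection drawn after the data are fixed may offer protection that a fixed one does not.
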